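# A coordination ladder lets cooperation evolve in arbitrarily large groups in the infinitely repeated public goods game with errors

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct reciprocity is widely expected to fail in large groups. We study this question in the infinitely repeated public goods game with $N$ players, a fixed multiplication factor $r>1$ and a fixed error rate $0<\varepsilon<1/2$. All-or-None strategies and their tolerant variant $ADCO$ are dominated by defectors once $N$ is large, whatever their memory. We introduce the coordination ladder, a deterministic automaton that reads only the number of cooperators, with thresholds tuned to $N$ and $\varepsilon$. Fix $\eta>0$ and let $N$ be sufficiently large. With a number of states independent of $N$, the ladder intends to cooperate with itself at rate at least $1-\eta$, and it displaces unconditional defectors from every initial frequency above $\eta$. With $O(\log N)$ states, it is favoured by pairwise imitation, in populations of at least $2N$ players, over every strategy of any complexity whose own cooperation rate is at most $1-\eta$. Among automata that read only the number of cooperators, order $\log N$ states are necessary for this. Finally, we determine the cost in time. If games last $e^{\tau N}$ rounds on average, the smallest invasion threshold against defectors, over all strategies, tends to $e^{-r\tau}$.

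## Introduction

Repeated interaction supports cooperation between two players, but its reach in larger groups is doubtful. Boyd and Richerson showed that the frequency which reciprocators need in order to spread against defectors approaches one as groups grow [1]. Errors add a second obstacle. In a large group somebody errs in almost every round, and these errors hide a deliberate defector.

The best-known simple strategies for groups are the All-or-None strategies $AoN_K$, which cooperate after $K$ rounds in which everyone acted alike [2,3]. Zhang, Wu and Wang showed that their cooperation decays with $K$ and with group size [4]. They proposed a tolerant variant, $ADCO$, which decays more slowly. They also found that $ADCO$ has a large basin of attraction against defectors and displaces many classic strategies. Those evolutionary findings concern two players and selected opponents.

Other results have different limits. Friendly rivals exist for every group size $N$, but they remember $2N-1$ rounds and their efficiency is established for vanishing errors [5]. Strategies based on running payoff averages need infinitely many states [6]. Robust cooperative strategies of bounded memory become scarce as groups grow [7]. In equilibrium theory, collective punishment in large noisy groups requires extreme patience [8], and a small uncertain share of committed defectors can destroy cooperation [9].

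Here we ask whether a simple coordination rule can achieve the aims of [4] in arbitrarily large groups, at a fixed error rate, and against arbitrary less cooperative opponents. We show that it can, and we find the order of the number of states required. The construction uses the weakness identified in [4]. Unanimity is exponentially rare in a large group, so waiting for it produces a very long punishment with very few states. Such a punishment can be paired with an equally rare trigger, whose probability responds to a single defector by a factor that does not fade as $N$ grows.

Two ideas are borrowed. Rare triggers with long punishments appear in Abreu, Milgrom and Pearce [10]. Counters that move only on rare, informative observations go back to Hellman and Cover [11].

## Results

**Model description.** In each round, $N>r$ players choose cooperation (C) or defection (D). A cooperator pays $1$, and every group member receives $r/N$ per cooperator. Each intended action is reversed independently with probability $\varepsilon$. Throughout, $r>1$ and $\varepsilon\in(0,1/2)$ are fixed. Except in Theorem 2, the game is infinitely repeated and payoffs are long-run averages.

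A *strategy* may use the whole observed history and private randomness. An *automaton* has finitely many states and a fixed initial state. In state $\sigma$ it intends C with probability $p(\sigma)$. Its next state is determined by $\sigma$ and the realized number of cooperators. It is *strongly connected* if every state can be reached from every other. Both $AoN_K$ and $ADCO$ are automata.

Suppose $j$ group members use strategy $B$ and the rest use $A$. Let $a_j$ and $b_j$ be the long-run rates at which players of the two types intend to cooperate, and put $c_j=[(N-j)a_j+jb_j]/N$. Up to an additive constant and the factor $1-2\varepsilon$, which we drop, their payoffs are $rc_j-a_j$ and $rc_j-b_j$. The *cooperation rates* of the two strategies are $\rho_A=a_0$ and $\rho_B=b_N$.

We use two measures of success (see Methods). The *invasion threshold* $x_*(A)$ is the frequency above which $A$ displaces unconditional defectors ($ALLD$) under replicator dynamics. In a population of size $M$ with selection intensity $\beta$, $A$ is *favoured* over $B$ if their fixation probabilities against each other satisfy $\phi_A>\phi_B$.

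**$AoN_K$ and $ADCO$ in large groups.** Put
$$u=(1-\varepsilon)^N,\qquad q=u+\varepsilon^N,\qquad \omega=\varepsilon/(1-\varepsilon).$$
If $r(2q+1/N)<1$, then $ALLD$ strictly dominates $AoN_K$ and $ADCO$ for all values of their parameters (Proposition 2). For $r=3$ and $\varepsilon=0.01$, this covers every $N\ge200$.

**The coordination ladder.** The strategy $CL$ has a run length $K\ge1$, a height $t\ge1$ and a leniency $\gamma\in[1/N,1]$. Let $P_d(\nu)$ be the probability of at least $\nu$ realized defections when exactly $d$ players intend to defect. Set $w_0=1$. For $n\ge1$, let $\nu_n$ be the largest integer in $\{0,\dots,N\}$ for which
$$w_n:=w_{n-1}\,\frac{u}{P_0(\nu_n)}\le\gamma. \tag{1}$$

A state is a pair $(i,k)$, with level $i\in\{0,\dots,t\}$ and run counter $|k|<K$. At level $0$ only $k\ge0$ occurs. Play starts at $(0,0)$. The ladder prescribes D at level $0$ and C at all other levels. After each round:

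- If $k\ge0$ and all $N$ players took the prescribed action, $k$ increases by one.
- If $i\ge1$, $k\le0$ and at least $\nu_{(i-1)K+|k|+1}$ players defected, $k$ decreases by one.
- Otherwise $k$ returns to $0$.

When $k$ reaches $K$, the state becomes $(\min\{i+1,t\},0)$. When $k$ reaches $-K$, it becomes $(i-1,0)$. There are at most $2K(t+1)$ states. The ladder thus climbs by an All-or-None rule and descends after $K$ unusually bad rounds.

**Payoffs against arbitrary strategies.** There are constants $\Lambda$ and $C_0$, depending only on $\varepsilon$, such that for large $N$, with $A=CL$ and any $B$,
$$\rho_{CL}\ge1-\frac{2\Lambda}{\gamma t},\qquad a_j-b_j\le\frac{C_0\gamma}{j}\quad(1\le j<N) \tag{2}$$
(Propositions 3 and 5). The height controls efficiency. The leniency bounds the total free riding of any number of opponents, however they coordinate.

**Evolutionary competition with defectors.** The basin of attraction of the ladder does not shrink to nothing as groups grow.

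**Theorem 1.** *There are constants $\chi>0$, $K_0$ and $N_0$, depending only on $\varepsilon$ and $r$, such that for all $N\ge N_0$, $K\ge K_0$, $\gamma\in[1/N,1]$ and $t\ge4\Lambda/\gamma$,*
$$x_*(CL)\le e^{-\chi K}.$$
*Conversely, every sequence of automata with at most $m$ states has $\liminf_{N\to\infty}x_*\ge\varepsilon^{2rm}$.*

Take $\gamma=1$. By (2), a number of states independent of $N$ gives a cooperation rate above $1-\eta$ and a threshold below $\eta$. At fixed height the threshold falls exponentially in the number of states, and no faster order of decay is possible.

The ladder changes level only at exponentially long intervals. Exponentially long games are in fact necessary for any strategy to have such a basin.

**Theorem 2.** *Suppose the game continues after each round with probability $\delta$, where $1-\delta=e^{-\tau N+o(N)}$ and $0\le\tau<\infty$. Then*
$$\lim_{N\to\infty}\ \inf_A\,x_*(A)=e^{-r\tau},$$
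*where the infimum is over all strategies.*

The case $\tau=0$ extends the conclusion of [1] to every strategy. For $\tau>0$, the limit does not depend on the error rate.

**Evolutionary competition with an arbitrary strategy.** For $\xi\in(0,1)$, choose
$$\gamma=\frac{\xi}{1+\ln N},\qquad t=\Big\lceil\frac1{\xi\gamma}\Big\rceil. \tag{3}$$
For fixed $K$ and $\xi$, this ladder has $O(\log N)$ states.

**Theorem 3.**

*(a) For every $\eta\in(0,1)$ and every integer $m\ge1$, there are $K$ and $\xi$ such that the following holds for all sufficiently large $N$. The ladder (3) has $\rho_{CL}\ge1-\eta$ and $x_*(CL)\le\eta$. Moreover,*
$$\phi_{CL}/\phi_B\ge e^{\xi\beta M/N}$$
*for all $M\ge2N$ and $\beta>0$, whenever $B$ is*

- *any strategy with $\rho_B\le1-\eta$, or*
- *any strongly connected automaton with at most $m$ states.*

*(b) Let $A$ be an automaton with $\rho_A>0$ and fewer than $\varepsilon\ln N/(3(r-1))$ states. For every $\zeta>0$ there is a strategy $B$ with $\rho_B\le\zeta$ that is favoured over $A$ for all $M\ge N$ and $\beta>0$.*

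The logarithm has a simple source. Against an automaton with $m$ states, one player can always free ride at a rate of order $\rho_A/m$. If $j$ mutants elect one of their number to do so, their average advantage is of order $\rho_A/(mj)$. The fixation ratio weights all mixed group compositions equally, so these advantages add up to order $\rho_A(\ln N)/m$.

**Evolutionary competition among many strategies.** Pairwise success does not exclude invasion through a generous intermediary. Call a strategy *$s$-generous* if it intends C with probability at least $s$ after every history.

**Theorem 4.** *Fix $0<\eta<s\le1/2$ and $K\ge1$. For $\xi$ sufficiently small and then $N$ sufficiently large, consider the ladder (3) together with any finite set of strategies, each of which is $s$-generous or has cooperation rate at most $s-\eta$. For every $\beta>0$, the rare-mutation abundance of $CL$ tends to one as $M\to\infty$.*

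Such a set can simultaneously contain $ALLD$, $ALLC$, random play, generous reciprocators of any memory, $GRIM$, and any $AoN_K$ and $ADCO$ strategies.

## Discussion

These results separate three obstacles to reciprocity in large groups. A fixed error rate imposes no limit on group size. Complexity is a mild obstacle: a bounded number of states suffices against defectors, and order $\log N$ states are necessary and sufficient against all appreciably less cooperative strategies. Time is the severe obstacle, since a basin of fixed size requires games whose length is exponential in $N$.

The results are asymptotic, and the thresholds (1) must be tuned to the error rate. The ladder is not claimed to be an exact Nash equilibrium. Inside the basin of any strategy, intended cooperation at frequency $x$ is at most $x^{N/r}$ (Proposition 4), so the early spread is slow. The lower bounds on states do not cover machines with private states. Theorem 4 does not cover all sets of competitors, and neutral mimics are known to enable indirect invasions in two-player games [12].

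## Methods

**Payoff calculation.** Seats in a group are assigned at random. Long-run frequencies are limits of expected time averages. If a limit fails to exist, we use one fixed Banach limit. In Theorem 2, round $n\ge0$ instead has weight $(1-\delta)\delta^n$. With $j$ co-players of type $B$, the gain from using $A$ rather than $B$ is
$$g_j=r(c_j-c_{j+1})-a_j+b_{j+1},\qquad 0\le j<N.$$

**Replicator dynamics.** The frequency $x$ of $A$ obeys $\dot x=x(1-x)G(x)$, where
$$G(x)=\sum_{j=0}^{N-1}\binom{N-1}{j}x^{N-1-j}(1-x)^jg_j.$$
For $B=ALLD$, we define $x_*(A)$ as the least $x\in[0,1]$ such that $G>0$ on $(x,1)$.

**Finite populations.** We use the pairwise comparison process of [4]. Let $\pi_A(l)$ and $\pi_B(l)$ be the expected payoffs in randomly drawn groups when $l$ of the $M$ individuals use $B$. With $\Phi(k)=\sum_{l=1}^k[\pi_A(l)-\pi_B(l)]$, a single mutant fixes with probability
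$$\phi_B=\Big[\sum_{k=0}^{M-1}e^{\beta\Phi(k)}\Big]^{-1},\qquad \phi_A=\phi_B\,e^{\beta\Phi(M-1)}. \tag{4}$$
Rare-mutation abundances form the stationary distribution of the chain on homogeneous populations whose transition rates are these fixation probabilities [13].

## References

1. R. Boyd, P. J. Richerson. The evolution of reciprocity in sizable groups. *J. Theor. Biol.* 132 (1988).
2. F. L. Pinheiro, V. V. Vasconcelos, F. C. Santos, J. M. Pacheco. Evolution of all-or-none strategies in repeated public goods dilemmas. *PLoS Comput. Biol.* 10 (2014).
3. C. Hilbe, L. A. Martinez-Vaquero, K. Chatterjee, M. A. Nowak. Memory-$n$ strategies of direct reciprocity. *PNAS* 114 (2017).
4. F. Zhang, T. Wu, L. Wang. Adaptive coordination promotes collective cooperation in repeated social dilemmas. arXiv:2403.03497.
5. Y. Murase, S. K. Baek. Friendly-rivalry solution to the iterated $n$-person public-goods game. arXiv:2008.00243.
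6. E. Akin, S. Plaskacz, J. Zwierzchowska. Smale strategies for the $n$-person iterated prisoner's dilemma. arXiv:1802.03829.
7. A. J. Stewart, J. B. Plotkin. Small games and long memories promote cooperation. arXiv:1407.1022.
8. T. Sugaya, A. Wolitzky. Repeated games with many players. Manuscript (2026).
9. T. Sugaya, A. Wolitzky. Bad apples in symmetric repeated games. *Theor. Econ.* 18 (2023).
10. D. Abreu, P. Milgrom, D. Pearce. Information and timing in repeated partnerships. *Econometrica* 59 (1991).
11. M. E. Hellman, T. M. Cover. Learning with finite memory. *Ann. Math. Stat.* 41 (1970).
12. J. García, M. van Veelen. No strategy can win in the repeated prisoner's dilemma. *Front. Robot. AI* 5 (2018).
13. D. Fudenberg, L. A. Imhof. Imitation processes with small mutations. *J. Econ. Theory* 131 (2006).
14. M. L. Puterman. *Markov Decision Processes*, Chapter 8. Wiley (1994).
15. S. Kurokawa, Y. Ihara. Emergence of cooperation in public goods games. *Proc. R. Soc. B* 276 (2009).
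16. M. I. Freidlin, A. D. Wentzell. *Random Perturbations of Dynamical Systems*, Chapter 6. Springer (1984).

## Supplementary material

We use two standard facts.

- A finite Markov decision process that is irreducible under every stationary policy has an optimal stationary policy. Its optimal average reward $g$ satisfies $g+h(\sigma)=\max\{\text{reward}+\mathbb E\,h(\sigma')\}$ for some function $h$ [14].
- The stationary probabilities of an irreducible chain with $m$ states are proportional to sums, over rooted spanning trees, of products of $m-1$ transition probabilities [16].

### 1 The thresholds of the ladder

**Proposition 1.** *There are constants $\Lambda,\ell>1$, $\alpha\in(0,1/2)$ and $\psi>0$, depending only on $\varepsilon$, such that for large $N$, all $\gamma\in[1/N,1]$ and all $n\ge1$, we have $1\le\nu_n<N$ and:*

1. $\gamma/\Lambda\le w_n\le\gamma$;
2. $\ell P_d(\nu_n)\le P_{d+1}(\nu_n)\le1/2$ *for* $0\le d\le\alpha N$;
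3. $P_d(\nu_n)\ge(1+\psi d)P_0(\nu_n)$ *for* $0\le d\le N$.

*Proof.* For $z\in(\varepsilon,1)$, binomial tails satisfy $P_0(zN+O(1))=e^{-NI(z)+o(N)}$, where
$$I(z)=z\ln\frac z\varepsilon+(1-z)\ln\frac{1-z}{1-\varepsilon}.$$
On $[\varepsilon,1]$, $I$ increases from $0$ to $-\ln\varepsilon$. Hence $I(\theta)=-\ln(1-\varepsilon)$ for some $\theta\in(\varepsilon,1)$. Fix $\varepsilon<\theta_1<\theta<\theta_2<1$. For large $N$,
$$P_0(\lceil\theta_1N\rceil)\ge Nu,\qquad P_0(\lfloor\theta_2N\rfloor)<u/N.$$

Suppose $w_{n-1}/\gamma\in[1/N,N]$, as holds for $n=1$. Then $\theta_1N\le\nu_n\le\theta_2N-1$, so
$$\frac{P_0(\nu_n)}{P_0(\nu_n+1)}\le1+\frac{\nu_n+1}{(N-\nu_n)\omega}\le1+\frac1{(1-\theta_2)\omega}=:\Lambda.$$
Maximality of $\nu_n$ gives $w_n>\gamma/\Lambda$. For $N\ge\Lambda$ the induction continues, which proves (1).

For (2), let $Z$ count the realized defections among $N-1$ players, of whom $d\le\alpha N$ intend D. Each player's odds of defecting are $\omega$ or $1/\omega$. Counting the ways to add one defector to a set of $k$ defectors gives
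$$(k+1)\Pr(Z=k+1)\le[(N-1-k)\omega+d/\omega]\Pr(Z=k).$$
For $k\ge\nu_n-1$, the ratio of successive probabilities is therefore at most
$$v=\frac{(1-\theta_1)\omega+\alpha/\omega}{\theta_1}.$$
Since $\theta_1>\varepsilon$, we can choose $\alpha<(\theta_1-\varepsilon)/2$ so that $v<1$. Then
$$P_d(\nu_n)\le\frac{\Pr(Z=\nu_n-1)}{1-v},\qquad P_{d+1}(\nu_n)-P_d(\nu_n)=(1-2\varepsilon)\Pr(Z=\nu_n-1).$$
Take $\ell=1+(1-2\varepsilon)(1-v)$. The bound $1/2$ follows from Chebyshev's inequality.

Finally, $P_d$ increases with $d$. Thus (2) gives $P_d(\nu_n)\ge\ell^{\alpha d}P_0(\nu_n)$, and (3) holds with $\psi=\alpha\ln\ell$. ∎

Whenever we discuss the ladder, $N$ is large enough for Proposition 1 and for $2N^2u\le1$.

### 2 Competition with unconditional defectors

In this section $B=ALLD$, so
$$g_j=\frac rN\big[(N-j)a_j-(N-j-1)a_{j+1}\big]-a_j. \tag{S1}$$

**Proposition 2.** *[$AoN_K$ and $ADCO$ vs. $ALLD$] These strategies have cooperation rate at most $q/(1-q)^2$. If $r(2q+1/N)<1$, then $g_j<0$ for every $j$.*

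*Proof.* Both strategies defect until $K$ consecutive coordinated rounds occur. Everyone intends D during this spell, so its mean length is independent of $j$ and at least $1/q$.

During a cooperative spell, a round is coordinated with some probability $q_j\le q$. For $AoN_K$ the spell ends at the first uncoordinated round. For $ADCO$ with tolerance $t\ge1$, it restarts if that round followed at least $t$ coordinated rounds of the current attempt. The mean lengths are $(1-q_j)^{-1}$ and $[(1-q_j)(1-q_j^t)]^{-1}$. Both lie in $[1,(1-q)^{-2}]$.

This proves the first claim and gives $a_{j+1}\ge(1-q)^2a_j>0$. By (S1), $g_j\le a_j[r(2q+1/N)-1]$. ∎

**Proposition 3.** *[$CL$ vs. $ALLD$] The rates $a_j$ are nonincreasing, and $\rho_{CL}\ge1-2\Lambda/(\gamma t)$. If $t\ge4\Lambda/\gamma$ and $\lambda:=12\ell^{-K}\le1$, then $a_{j+1}\le\lambda a_j$ for $0\le j\le\alpha N$.*

*Proof.* A round conforms unanimously to the prescription with probability $u$ at level $0$, and with probability $u_j=u\omega^j$ at other levels. Balancing flows gives the unnormalized stationary weights $\pi_j(0,k)=u^k$ and, for $i\ge1$ and $0\le k<K$,
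$$\pi_j(i,0)=\frac{u^Ku_j^{K(i-1)}}{\prod_{n\le iK}P_j(\nu_n)},\qquad \pi_j(i,k)=u_j^k\,\pi_j(i,0),$$
$$\pi_j(i,-k)=\pi_j(i,0)\prod_{n=(i-1)K+1}^{(i-1)K+k}P_j(\nu_n).$$
The total weight of level $0$ lies in $[1,2]$ and does not depend on $j$. After cancellation, every other weight is nonincreasing in $j$. Hence so are the odds $O_j=a_j/(1-a_j)$. Since $\pi_0(i,0)=w_{iK}\ge\gamma/\Lambda$, we have $O_0\ge\gamma t/(2\Lambda)$, which bounds $\rho_{CL}$.

Let $j\le\alpha N$. By Proposition 1(2), the total weight of level $i\ge1$ with $j+1$ defectors is at most
$$3\pi_{j+1}(i,0)\le3\ell^{-iK}\pi_j(i,0).$$
Therefore $O_{j+1}\le\lambda O_j/4$ and $O_1\le3\gamma\sum_{i\ge1}\ell^{-iK}\le\lambda/2$. As $a_0\ge1/2$, we get $a_1\le\lambda a_0$. For $j\ge1$ we have $O_j\le1$, so $a_{j+1}\le\lambda O_j/4\le\lambda a_j$. ∎

**Proposition 4.** *[Any strategy vs. $ALLD$] With or without discounting, let $\bar c(x)$ be the population's rate of intended cooperation when $A$ has frequency $x$. If $x_*<1$, then $a_0>0$, $\bar c(x)\le a_0x^{N/r}$ for $x>x_*$, and*
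$$x_*\ge\Big(\min_j a_j/a_0\Big)^{r/(N-r)}.$$

*Proof.* We have $\bar c(x)=\sum_j\binom Njx^{N-j}(1-x)^jc_j$. The mean of $a_j$ over the co-players of an $A$-player is $\bar c(x)/x$. Differentiating the first expression gives
$$G(x)=\frac rN\,\bar c\,'(x)-\frac{\bar c(x)}x. \tag{S2}$$
So $\bar c(x)x^{-N/r}$ is strictly increasing on $(x_*,1]$, where it ends at the value $a_0$. Combine this with $\bar c(x)\ge x\min_ja_j$. ∎

*Proof of Theorem 1.* Choose $\alpha'\in(0,\alpha]$ with $r(1-\alpha')^2\ge(r+1)/2$. Choose $K_0$ so that $\lambda=12\ell^{-K}\le\min\{\alpha',\ell^{-K/2}\}$ for $K\ge K_0$.

By (S1) and Proposition 3, $g_j\ge(r-1)a_j/2$ for $j\le\alpha'N$. For larger $j$, we have $g_j\ge-a_j\ge-\lambda^{\alpha'N}$. Keeping only $j=0$ among the positive terms,
$$G(x)\ge\frac{r-1}4\,x^{N-1}-\lambda^{\alpha'N}.$$
This is positive for all $x\ge\lambda^{\alpha'/2}$ once $(\alpha')^{\alpha'N/2}<(r-1)/4$. Take $\chi=(\alpha'\ln\ell)/4$.

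For the converse, note that every number of cooperators has probability at least $\varepsilon^N$ in every round. Among the states in reachable closed classes, let $\sigma$ maximize $p$. Then $a_0\le p(\sigma)$. In any group, $\sigma$ is reached with probability at least $\varepsilon^{Nm}$, and its mean return time is at most $m\varepsilon^{-Nm}$. Thus $a_j\ge a_0\varepsilon^{2Nm}/m$, and Proposition 4 applies. ∎

*Proof of Theorem 2.* In a group of $A$-players, let $T$ be the first round in which somebody intends C. Then $a_0\le\mathbb E\delta^T$. By symmetry,
$$\mathbb E[\delta^T;\ \text{a given player intends C at }T]\ge\mathbb E\delta^T/N.$$
Replace some of that player's partners by $ALLD$, keeping all random draws the same. Play before $T$ is unchanged. Hence $a_j\ge(1-\delta)a_0/N$, and Proposition 4 gives, uniformly over strategies,
$$x_*\ge[(1-\delta)/N]^{r/(N-r)}\longrightarrow e^{-r\tau}.$$

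This settles $\tau=0$. For $\tau>0$, let $A$ intend C for the first $N^3$ rounds and estimate $j$ from the total number of cooperations. By Hoeffding's inequality, the estimate is wrong with probability $e^{-\Omega(N^2)}$. Put $k=\lceil N/r\rceil$. Given the estimate $j$, let $A$ thereafter intend C with probability
$$\binom{N-1-j}{k}\Big/\binom{N-1}{k}.$$
This is the probability that $k$ randomly chosen co-players all use $A$, so its binomial mean is $x^k$. Since $r(k+1)/N-1\ge r/N$, equations (S1) and (S2) give
$$G(x)\ge\frac rN\,\delta^{N^3}x^k-N^3(1-\delta)-e^{-\Omega(N^2)}.$$
For any fixed $x_1>e^{-r\tau}$, this is positive on $[x_1,1]$ when $N$ is large. ∎

### 3 Competition with arbitrary strategies

Let $1\le j<N$ players use $B$ and the others use $CL$. Let $\mu(i,k;d)$ be the long-run frequency of rounds that begin in ladder state $(i,k)$ and in which exactly $d$ players intend the action opposite to its prescription. Put
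$$f_j=\sum_d\mu(0,0;d)\,\omega^d\le1.$$

**Proposition 5.** *[$CL$ vs. any strategy] With $C_0=1+1/\psi$,*
$$j(a_j-b_j)\le C_0\gamma,\qquad a_j\le2K\gamma t\,f_j.$$
*The frequency of exits from level $0$ is at most $u^K$.*

*Proof.* Write $\mu_{i,k}=\sum_d\mu(i,k;d)$ and $F_{i,k}=\sum_dd\,\mu(i,k;d)$. Given the state and $d$, the next state has a fixed law. The frequencies therefore satisfy flow balance, whatever $B$ is.

Unanimous conformity has probability $u\omega^d\le u$. Hence $\mu_{i,k}\le u^k\mu_{i,0}$ for $k\ge0$. Also $\mu_{i,k}\le\mu_{i,0}$ for $k<0$. The flow $U_i$ from level $i$ to level $i+1$ satisfies
$$U_0\le u^Kf_j,\qquad U_i\le u^K\mu_{i,0}.$$

For $i\ge1$, the flow from level $i$ down to level $i-1$ equals $U_{i-1}$. Denote it also by $\mu_{i,-K}$. Proposition 1(3) gives
$$\mu_{i,-k-1}\ge P_0(\nu_{(i-1)K+k+1})\,(\mu_{i,-k}+\psi F_{i,-k}),\qquad0\le k<K.$$
Put $F_i=\sum_{k=0}^{K-1}F_{i,-k}$. Iterating, and using $P_0\le1$ and (1),
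$$U_{i-1}\ge u^K\,\frac{w_{(i-1)K}}{w_{iK}}\,(\mu_{i,0}+\psi F_i).$$
With $z_0=f_j$ and $z_i=\mu_{i,0}/w_{iK}$ for $i\ge1$, the two bounds on $U_{i-1}$ yield
$$z_i+\psi F_i/w_{iK}\le z_{i-1}.$$
As $w_{iK}\le\gamma$, it follows that $\mu_{i,0}\le\gamma f_j$ for $i\ge1$, and that $\sum_{i\ge1}F_i\le\gamma/\psi$. The first inequality bounds $a_j$, which is the frequency of levels $i\ge1$.

States with $k>0$ have total frequency at most $2u$, so they contribute at most $2Nu\le\gamma$ to $\sum F_{i,k}$. Finally,
$$j(a_j-b_j)=\sum_{i\ge1}\sum_kF_{i,k}-\sum_kF_{0,k}\le\gamma/\psi+\gamma.\qquad∎$$

**Proposition 6.** *[Exploiting an automaton] Consider a closed communicating class of an automaton, with at most $m$ states and self-play cooperation rate $\rho$. In this class, one player facing $N-1$ users of the automaton can cooperate less than they do by at least $\varepsilon\rho/(3m)$.*

*Proof.* Give that player the reward $p(\sigma)-\mathbf 1[\text{intends C}]$. Let $g$ and $h$ solve the optimality equation of this decision process. We must show $g\ge\varepsilon\rho/(3m)$.

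Let $\sigma,\sigma'$ be consecutive states in stationary self-play, with law $\pi$. Put
$$X=h(\sigma),\qquad X'=h(\sigma'),\qquad Y=\mathbb E[X'\mid\sigma],\qquad e=g+X-Y.$$
Following the automaton earns expected reward zero, so $e\ge0$. Stationarity gives $\mathbb Ee=g$, and hence $\mathbb E|X-Y|\le2g$.

Let $h_C$ and $h_D$ be the means of $X'$ given $\sigma$ and the player's realized action. The optimality inequality for intending D gives
$$p(\sigma)-e(\sigma)\le Y-\mathbb E[X'\mid\sigma,\text{intends D}]\le|h_C-h_D|.$$
Each realized action has probability at least $\varepsilon$. Therefore
$$\mathbb E\big[|X'-Y|\bigm|\sigma\big]\ge2\varepsilon(1-\varepsilon)|h_C-h_D|\ge\varepsilon\,[p(\sigma)-e(\sigma)].$$

We now use a discrete form of Tanaka's local-time argument. For any real $z$, stationarity gives
$$\mathbb E|X'-z|-\mathbb E|Y-z|=\mathbb E|X-z|-\mathbb E|Y-z|\le2g.$$
By Jensen's inequality, each state contributes a nonnegative amount to the left side. Fix one state $\sigma_0$, take $z=Y(\sigma_0)$ and keep only its contribution:
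$$\varepsilon\,\pi(\sigma_0)[p(\sigma_0)-e(\sigma_0)]\le2g.$$
Summing over states gives $\varepsilon(\rho-g)\le2mg$, which proves the claim. ∎

### 4 Evolutionary dynamics in finite populations

Define
$$\Delta=\sum_{j=1}^{N-1}(a_j-b_j),\qquad\Delta^+=\sum_{j=1}^{N-1}(a_j-b_j)^+,\qquad W_J=\sum_{j<J}g_j.$$
Telescoping gives $W_N=(r-1)(\rho_A-\rho_B)-\Delta$ and, for $J<N$,
$$W_J-W_N=(r-1)\rho_B-rc_J+a_J+\sum_{j=J+1}^{N-1}(a_j-b_j). \tag{S3}$$
The first formula below specializes the known fixation comparison for multiplayer games [15].

**Proposition 7.** *For $M\ge N$,*
$$\ln\frac{\phi_A}{\phi_B}=\frac{\beta M}N\,\Psi,\qquad\Psi=\Big(1-\frac NM\Big)(r-1)(\rho_A-\rho_B)-\Delta.$$
*As $M\to\infty$ with $N$ and $\beta$ fixed,*
$$\phi_B\le e^{-\beta MW_N/N+o(M)},\qquad\phi_A\ge e^{-\beta M\max_J(W_J-W_N)/N-o(M)}.$$

*Proof.* If $l$ of the other $M-1$ individuals use $B$, a player has $j$ such co-players with probability
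$$\binom lj\binom{M-1-l}{N-1-j}\Big/\binom{M-1}{N-1}.$$
For each $j$, these probabilities sum over $l=0,\dots,M-1$ to $M/N$. Removing the two terms for homogeneous populations gives
$$\Phi(M-1)=\frac MNW_N-(r-1)(\rho_A-\rho_B).$$
Now use (4).

As $M\to\infty$, uniformly in $k$,
$$\Phi(k)=M\int_0^{k/M}G(1-z)\,dz+o(M)=\frac MN\,\mathbb EW_J+o(M),$$
where $J$ is binomial with parameters $N$ and $k/M$. By (4), $\phi_B\le e^{-\beta\Phi(M-1)}$ and $\phi_A\ge M^{-1}e^{\beta[\Phi(M-1)-\max\Phi]}$. ∎

For the ladder (3), we have $1/\xi\le\gamma t\le2/\xi$. Put $C_1=\max\{2\Lambda,C_0\}$. Propositions 3 and 5 give, for every $B$,
$$1-\rho_{CL}\le C_1\xi,\qquad\Delta^+\le C_1\xi,\qquad a_j\le\frac{4K}\xi f_j. \tag{S4}$$
Put $y(s)=1-s(1-\omega)$. In a level-$0$ round in which each of the $j$ opponents intends C with probability at least $s$, the conditional mean of $\omega^d$ is at most $y(s)^j$.

*Proof of Theorem 3(a).* Choose $K\ge K_0$ with $e^{-\chi K}\le\eta$ and $(1-\varepsilon)^K<\varepsilon^m$. Put $C_2=C_1+2(C_1+1)/(r-1)$, and take $\xi\le\min\{\eta/C_2,1/(4\Lambda)\}$. The claims on $\rho_{CL}$ and $x_*$ follow from (S4) and Theorem 1. It remains to show $\Psi\ge\xi$.

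If $1-\rho_B\ge C_2\xi$, then $M\ge2N$ and (S4) give
$$\Psi\ge\tfrac12(r-1)(C_2-C_1)\xi-C_1\xi=\xi.$$
This covers every $B$ with $\rho_B\le1-\eta$.

Now let $B$ be a strongly connected automaton with at most $m$ states and $1-\rho_B<C_2\xi$. We show that a lone ladder exploits $N-1$ users of $B$.

Suppose the lone player follows any stationary policy on the states of $B$. Each transition probability then differs from its self-play value by a factor in $[\omega,1/\omega]$. By the spanning-tree formula, each stationary probability grows by at most $\Gamma=\omega^{-2m}$. Some stationary policy maximizes the defection rate of $B$. Hence that rate is at most $\Gamma C_2\xi$ against every lone player.

Let $D\le\Gamma C_2\xi$ be the defection rate of $B$ against one $ALLD$ player. For this chain, the Poisson equation
$$1-p(\sigma)-D=h(\sigma)-\mathbb E[h(\sigma')\mid\sigma]$$
has a solution with $|h|\le m\varepsilon^{-Nm}$, since this number bounds all mean hitting times.

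At level $0$, the ladder plays like $ALLD$. Sum the equation over these rounds. The right side telescopes within each spell at level $0$, and such spells have frequency at most $u^K$. Let $L=1-a_{N-1}$ be the frequency of level $0$. The long-run mean of $(1-p)\mathbf 1[\text{level }0]$ is then at most
$$DL+2m\varepsilon^{-Nm}u^K=DL+o(1).$$
Here and below, $o(1)$ refers to $N\to\infty$ and is uniform in $B$.

Treating states with $p<1/2$ and $p\ge1/2$ separately,
$$f_{N-1}\le2DL+o(1)+y(1/2)^{N-1}.$$
By (S4), $1-L\le8K\Gamma C_2L+o(1)$. For large $N$, therefore,
$$L\ge L_0:=\frac1{2(1+8K\Gamma C_2)}.$$
Thus $b_{N-1}-a_{N-1}\ge L_0-\Gamma C_2\xi$, and
$$\Psi\ge L_0-(\Gamma C_2+rC_1)\xi.$$
The constant $L_0$ does not depend on $\xi$, so the right side is at least $\xi$ when $\xi$ is small enough. ∎

*Proof of Theorem 3(b).* Let $A$ have $m$ states. The strategy $B$ tracks the state of $A$ and has three stages.

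1. It follows $A$ until that state enters a closed communicating class.
2. It holds an election, divided into finitely many slots of equal length. Each $B$-player picks one slot uniformly at random. In that slot it intends D when $p(\sigma)\ge1/2$ and C otherwise. In other slots it follows $A$.
3. If $N$ slots appear occupied, it defects forever. Otherwise the owner of the first apparently occupied slot uses the policy of Proposition 6, and the other $B$-players follow $A$.

To detect occupation, subtract from each round's cooperator count its mean under $A$, and reverse the sign when $p(\sigma)\ge1/2$. This bounded statistic has conditional mean $0$ in an empty slot and at least $(1-2\varepsilon)/2$ in an occupied slot. Fix $\zeta'>0$. With enough slots, each long enough, Azuma's inequality shows that the chosen slots are distinct and correctly identified with probability at least $1-\zeta'$. This holds in every class and for every group composition.

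It follows that $\rho_B\le\zeta'$. The class reached in stage 1 has the same law as in self-play of $A$. Averaging Proposition 6 over classes gives, for $1\le j<N$,
$$a_j-b_j\ge(1-\zeta')\frac{\varepsilon\rho_A}{3mj}-\zeta'.$$
Hence
$$\Delta\ge(1-\zeta')\frac{\varepsilon\rho_A\ln N}{3m}-N\zeta'.$$
By the assumption on $m$, this exceeds $(r-1)\rho_A$ for sufficiently small $\zeta'\le\zeta$. Proposition 7 then gives $\phi_B>\phi_A$. ∎

*Proof of Theorem 4.* Choose $\xi$ with $rC_1\xi\le(r-1)\eta/4$. We claim that for large $N$, every admissible competitor $B$ satisfies
$$W_N\ge(r-1)\Big(1-s+\frac{3\eta}4\Big),\qquad\max_J(W_J-W_N)\le(r-1)\Big(1-s+\frac\eta4\Big). \tag{S5}$$

First suppose $\rho_B\le s-\eta$. The first bound follows from (S4). For the second, $a_J-rc_J\le a_J-c_J$. This last quantity is zero for $J=0$ and at most $(a_J-b_J)^+$ otherwise. So (S3) gives
$$W_J-W_N\le(r-1)\rho_B+\Delta^+\le(r-1)s\le(r-1)(1-s).$$

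Next suppose $B$ is $s$-generous. Then $b_j\ge s$ and $f_j\le y(s)^j$. By (S4), $\sum_{j\ge J}a_j\le C_3\,y(s)^J$, with $C_3$ independent of $N$ and $B$. Thus $W_N\ge s(N-1)-(r-1)-C_3$, which gives the first bound for large $N$. For $J<N$, (S3) gives
$$W_J-W_N\le(r-1)-\frac{rsJ}N-s(N-1-J)+C_3\,y(s)^J.$$
For $J\le N/2$, this is negative when $N$ is large. For $J>N/2$, the last term is $o(1)$, and
$$\frac{rsJ}N+s(N-1-J)\ge\frac{rs(N-1)}N\ge(r-1)s.$$
This proves (S5).

Let there be $H$ competitors, and let $\mu$ be the abundance of $CL$. The stationary flows into and out of $CL$ are equal, so
$$(1-\mu)\min_B\phi_{CL}\le H\max_B\phi_B.$$
Proposition 7 and (S5) now give
$$1-\mu\le H\exp\Big[-\frac{\beta M(r-1)\eta}{2N}+o(M)\Big]\longrightarrow0.\qquad∎$$
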